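# Tracking All Cut Probabilities of a Kernel Version Space in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A version space learner selects its next query from the cut probabilities of the $N$ data points. For kernel classifiers, Di Palma, Diao and Liu (2020) proved that after $t$ labels these probabilities depend only on the diagonal and $t$ columns of the kernel matrix. Applying their formula for $T$ rounds takes order $NT^2$ operations, even with incremental updates. We show that all $N$ cut probabilities can be kept within $\pm\varepsilon$ throughout $T$ adaptive rounds in expected total time $\tilde O(NT/\varepsilon^7)+\mathrm{poly}(T,1/\varepsilon,\log N)$, when the target is drawn from the prior. The bound holds for every positive-definite kernel and every query rule, and it does not depend on the conditioning of the kernel matrix. We also prove that $\Omega(NT)$ kernel evaluations are necessary, so for large data sets and fixed accuracy the bound is optimal up to logarithmic factors. The main ingredient is a bound on the total squared distance that a version space travels during a labeling session.

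**Keywords:** active learning, version space, kernel classifiers, stochastic localization, sketching

## 1. Introduction

Generalized Binary Search (GBS) asks for the label of the point that splits the version space most evenly (Dasgupta, 2005; Golovin and Krause, 2011). To run it, or to predict by majority vote, one needs the *cut probability* of each point: the fraction of the version space that labels the point positive.

The main result of Di Palma et al. (2020, Theorem 11) makes these probabilities computable for kernel classifiers. After $t$ labels, each point is represented by a partial Cholesky factor of dimension $t+2$. Its cut probability is the probability that this factor has positive inner product with a random vector, whose law is the same for all points.

Sampling thereby becomes independent of the number $N$ of points, and the pass over the data set becomes the bottleneck. Their Algorithm 1 spends order $t^2$ operations per point in round $t$, and their experiments select queries from a subsample of at most 50,000 points. Updating the factors incrementally lowers the cost to order $t$ per point, or $NT^2$ over $T$ rounds. Even computing the factors once, offline, takes about $NT^{1.37}$ operations with the matrix multiplication bounds of Le Gall (2012).

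We reduce the amortized cost of a cut probability to a polylogarithmic number of operations. Two ideas are involved.

**Bounded movement.** Each cut probability is a martingale, so it changes appreciably only a few times. This alone does not tell the learner *which* probabilities have changed. We show that successive version spaces can be coupled, in time independent of $N$, so that the total squared displacement seen by an average point is polylogarithmic. A displacement is linear in the data, so the points that it affects can be found by sketching.

**Precision on demand.** Recomputing a cut probability requires the last coordinate of the partial Cholesky factor, which is a difference of nearly equal numbers. High precision matters only for points close to the decision boundary. Under the prior these points are rare enough to pay for it.

Our contributions are the following.

1. *A nearly linear bound* (Section 3). We maintain every cut probability in every round in total time $\tilde O(NT)$ at fixed accuracy, plus a term polynomial in $T$ and $\log N$. We prove a matching lower bound.
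2. *A movement bound for version spaces* (Section 4). We construct the coupling and charge its cost to the information carried by the labels.
3. *An algorithm* (Section 5). We combine the coupling with a sketching tree and a multiscale evaluation procedure.

## 2. Related Work

**Version Space Algorithms.** Gilad-Bachrach et al. (2006) introduced dimensionality reduction for kernel version spaces, with a separate sample for each candidate point. Gonen et al. (2013) factor the whole kernel matrix. Di Palma et al. (2020) remove both costs, and theirs is the closest earlier result. The bound on the number of labels that they quote has since been improved (Al-Thani et al., 2024). Our result concerns computation and applies to any query rule.

**Sampling.** Recent work accelerates the sampling of truncated Gaussians and polytopes, and the rounding of convex bodies (Jiang and Chen, 2024; Gu et al., 2026; Liu et al., 2026). These results address the part of the cost that does not grow with $N$.

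**Avoiding the Scan.** Lazy evaluation (Golovin and Krause, 2011) saves work in practice, but may reevaluate every point in every round. Hyperplane hashing (Jain et al., 2010) retrieves points close to one classifier and does not estimate cut probabilities. We know of no earlier bound that is polynomially below $NT^2$ for maintaining all cut probabilities with a general kernel.

**Techniques We Borrow.** Detecting large coordinate changes by sketches over dyadic time intervals comes from interior point methods (van den Brand et al., 2020). There the step size bounds the movement, whereas here the bound must be proved. Our coupling uses stochastic localization (Eldan, 2013), its interpretation as a Gaussian channel (El Alaoui and Montanari, 2022), and a shared Brownian motion as in Eldan et al. (2020). The dyadic decomposition of coordinates is the Rademacher–Menshov device. Estimating a diagonal after removing a low-rank part follows Meyer et al. (2021) and Baston and Nakatsukasa (2022).

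## 3. Cut Probabilities over Large Data Sets

### 3.1 Kernel Classifiers

Let $\mathcal X$ consist of $N$ points and let $k$ be a positive-definite kernel. The prior $\pi$ of Di Palma et al. (2020) is uniform on the unit ball of pairs (bias, weight vector). Labels depend only on the direction of this pair, so we may replace it by a standard Gaussian vector. The label of $x$ is then $\operatorname{sign} g(x)$, where $g$ is a centered Gaussian vector with covariance

$$G(x,x')=\frac{1+k(x,x')}{\sqrt{(1+k(x,x))(1+k(x',x'))}}.$$

In round $t=1,\dots,T$ the learner chooses a new point $x_t$ and receives $y_t=\operatorname{sign} g(x_t)$. The choice may depend on earlier labels, on our algorithm's outputs, and on random coins independent of $g$. Let $\mathcal F_t$ record the labels and coins through round $t$, and let $\mathbb P_t,\mathbb E_t$ be conditional on it. The cut probability and the *scale* of $x$ are

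$$p_t(x)=\mathbb P_t(g(x)>0),\qquad \rho_t(x)=\big(\mathbb E_t\, g(x)^2\big)^{1/2}.$$

Let $L_t$ be the Cholesky factor of $(G(x_i,x_j))_{i,j\le t}$, and put

$$k_t(x)=(G(x,x_i))_{i\le t},\qquad \ell_t(x)=L_t^{-1}k_t(x),\qquad r_t(x)^2=1-|\ell_t(x)|^2 .$$

We pad $\ell_t(x)$ with zeros to a vector in $\mathbb R^T$. Its first $t$ coordinates do not change in later rounds. The next lemma is Theorem 11 of Di Palma et al. (2020) in Gaussian form.

**Lemma 1** *The vector $W=L_T^{-1}(g(x_i))_{i\le T}$ is standard Gaussian and independent of the coins. Given $\mathcal F_t$, its law $\mu_t$ is the standard Gaussian conditioned on*

$$V_t=\{w: y_i\,\ell_i(x_i)\cdot w\ge0,\ i\le t\},$$

*and $g(x)$ has the law of $\ell_t(x)\cdot W+r_t(x)\zeta$, with $\zeta\sim N(0,1)$ independent of $W$.*

In particular, $\mu_t$ and the conditional law of $g(x)$ are log-concave. We write $\pi(V_t)$ for the Gaussian mass of $V_t$.

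### 3.2 Main Result

We count operations on real numbers, random draws and kernel evaluations at unit cost. Fix $\varepsilon,\delta\in(0,1/2)$ and $2\le T\le N$. Let $\lambda=C\log(NT/(\varepsilon\delta))$ with $C$ sufficiently large. Throughout, $c$ and $C$ denote absolute constants, $\tilde O$ hides powers of $\lambda$, and "poly" denotes a fixed polynomial in $T$, $1/\varepsilon$ and $\lambda$.

**Theorem 2** *For every positive-definite kernel and every query rule, Algorithm 1 maintains a table $\hat p$ such that, with probability at least $1-\delta$, at the end of every round $t\le T$,*

$$|\hat p(x)-p_t(x)|\le\varepsilon\quad\text{for all }x\in\mathcal X .$$

*Its expected running time over all $T$ rounds is $\tilde O(NT/\varepsilon^7)+\mathrm{poly}$. Probability and expectation refer to the coins and to the target drawn from $\pi$. With schoolbook matrix multiplication, the same holds with $NT^{11/8}$ in place of $NT$.*

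A scan of the table therefore finds a query whose GBS score $2p(1-p)$ is within $4\varepsilon$ of the best score in the entire data set. The factor $NT$ cannot be improved.

**Theorem 3** *Let $N\ge2T$, let $T$ be large enough, and let $\varepsilon<1/4$. Suppose an algorithm accesses the kernel through evaluations and, for every kernel and query rule, returns all $p_T(x)$ within $\varepsilon$ with probability at least $9/10$. Then on some instance it makes $\Omega(NT)$ evaluations in expectation.*

### 3.3 Tools and Conventions

We use the following known results.

- **(F1)** A density proportional to $e^{-U(w)-\tau|w|^2/2}$, with $U$ convex and possibly infinite, has covariance at most $I/\tau$ (Brascamp and Lieb, 1976). In particular $\operatorname{Cov}\mu_t\preceq I$.
- **(F2)** A log-concave random vector $X$ with $\mathbb E|X|^2=\rho^2$ satisfies $\mathbb P(|X|\le u\rho)\le Cu$ (Latała, 1999) and $\mathbb P(|X|\ge u\rho)\le e^{1-u}$ (Lovász and Vempala, 2007).
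- **(F3)** Let $\pi(V_t)\ge e^{-A}$, and let $q$ be a convex quadratic with coefficients at most $e^A$ in absolute value. The law proportional to $e^{-q}\mu_t$ can be sampled within total variation $e^{-\lambda}$ in time polynomial in $T,A,\lambda$. This is log-concave sampling (Lovász and Vempala, 2006). The cone contains a ball of radius $e^{-A}/(2T)$ at polynomial distance from the origin, so the ellipsoid method provides the initialization.
- **(F4)** The average of $m$ independent $n\times n$ matrices with mean $I$ and spectrum in $[0,M]$ is at least $I/2$, except with probability $ne^{-m/(8M)}$ (Tropp, 2012).
- **(F5)** An $n\times n$ matrix and an $n\times\sqrt n$ matrix can be multiplied in $O(n^{2.05})$ operations (Le Gall, 2012). Splitting into blocks of side $m^2$, a $T\times T$ matrix can be applied to $m\le\lceil\sqrt T\rceil$ vectors in $O(T^2m^{1/4})$ operations.

Put $\Lambda=T+\lambda$. For fixed coins there are at most $2^T$ label sequences, so

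$$\mathbb P\big(\pi(V_T)<e^{-\Lambda}\big)\le e^{-\lambda}. \tag{1}$$

Each randomized estimate below fails with probability at most $e^{-\lambda}$. Our statements about subroutines refer to an *idealized run*. In this run samples are exact, failed estimates are replaced by correct ones, and tests and evaluations cease once $\pi(V_t)<e^{-\Lambda}$. These modifications depend only on the labels and coins, so Lemma 1 still applies. Appendix A.8 transfers the conclusions to the real run.

## 4. The Movement of a Version Space

### 4.1 Coupling Two Version Spaces

For a matrix $H\succeq0$, write $|v|_H^2=v^\top Hv$. Let $\mu^H$ be the law of $H^{1/2}W+Z$, where $W\sim\mu$ and $Z$ is an independent standard Gaussian vector. Let $\bar w_t$ be the mean of $\mu_t$. Two version spaces can be coupled closely if noisy observations can hardly tell them apart.

**Lemma 4** *Let $s<t$, $H\succ0$, $R\ge1$ and $\gamma\in(0,1)$. Suppose $\mathbb E|W-\mathbb EW|_H^4\le R$ under both $\mu_s$ and $\mu_t$. There is a set $\mathcal T$ of $O(\log(TR/\gamma))$ positive numbers, depending only on $T,R,\gamma$, and a coupling of $\mu_t$ and $\mu_s$ whose difference $\Delta$ satisfies*

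$$\big(\mathbb E|\Delta|_H^2\big)^{1/2}\le|\bar w_t-\bar w_s|_H+\sum_{\tau\in\mathcal T}\sqrt{\frac2\tau\,\mathrm{KL}\big(\mu_t^{\tau H}\,\|\,\mu_s^{\tau H}\big)}+\gamma .$$

*A number of operations and calls to (F3) polynomial in $T,R,1/\gamma$ produces a vector $u$ with $\mathbb E|u-\Delta|_H^2\le\gamma^2$.*

### 4.2 Test Vectors

A change in $g(x)$ matters relative to the scale of $x$, so we group points by scale.

**Definition 5 (Batch)** *A batch born in round $b$ is an $\mathcal F_b$-measurable nonempty set $B\subseteq\mathcal X$ and scale $a>0$ such that $\rho_b(x)\le3a$ for all $x\in B$.*

A *dyadic interval* is a set of integers $(j2^i,(j+1)2^i]\subseteq(0,T]$. Every interval of rounds is a disjoint union of fewer than $J=2\lceil\log_2T\rceil+3$ of them. Set $\eta=c\varepsilon/J$ with $c$ sufficiently small.

**Theorem 6** *Let $(B,a)$ be a batch born in round $b$. For each dyadic interval $(s,t]\subseteq(b,T]$, one can draw in round $t$, in time* poly *per draw, independent copies of a vector $u_{s,t}\in\mathbb R^T$ with the following properties.*

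1. *Suppose $x\in B$ and a draw satisfies $|\ell_t(x)\cdot u_{s,t}|\ge\eta a$ with probability at most $\eta$. Then the laws of $g(x)$ under $\mathbb P_s$ and $\mathbb P_t$ can be coupled to differ by less than $2\eta a$ with probability at least $1-2\eta$.*
2. *Summing over all these intervals,*
$$\mathbb E_b\sum_{(s,t]}\sum_{x\in B}\big(\ell_t(x)\cdot u_{s,t}\big)^2\le C\lambda^5a^2|B| .$$

The second property is the source of the speedup. If $u_{s,t}$ were the difference of independent samples, the sum could be of order $Ta^2|B|$.

## 5. Implementation

### 5.1 Finding the Points That Moved

**Lemma 7** *For a batch $B$ one can build and maintain a sketching tree in total time $\tilde O(|B|T)$. Given $u$ in round $t$, it lists exactly the points $x\in B$ with $|\ell_t(x)\cdot u|\ge\eta a$, in time*

$$\tilde O\Big(T^2+\frac{T}{\eta^2a^2}\sum_{x\in B}(\ell_t(x)\cdot u)^2\Big).$$

### 5.2 Evaluating a Point

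The product $\ell_t(x)\cdot w$ costs $O(t)$ operations per point once $L_t^{-\top}(w_1,\dots,w_t)$ is known. The residual $r_t(x)$ needs more care.

**Lemma 8** *Let $\sigma\le1$, and let $S$ be a set of points with $r_t(x)\le2\sigma$. For any constant $c>0$, all $r_t(x)^2$, $x\in S$, can be estimated within $(c\varepsilon\sigma)^2$ in time*

$$\tilde O\big(|S|\,T\varepsilon^{-4}\min(1/\sigma,T^{1/8})\big)+\mathrm{poly}.$$

**Lemma 9** *For any $S\subseteq\mathcal X$, one can compute for each $x\in S$ an estimate $\hat p(x)$ within $\varepsilon/2$ of $p_t(x)$ and an estimate $\hat\rho(x)\in[0.9\rho_t(x),1.1\rho_t(x)]$. The time is* poly *plus, for each $x\in S$,*

$$\tilde O(T\varepsilon^{-4})\sum_\sigma\min(1/\sigma,T^{1/8}),$$

*where $\sigma$ ranges over $1$ and those numbers $\frac12,\frac14,\dots$ that are at least $\rho_t(x)/2$.*

### 5.3 The Algorithm

Each point is a current member of exactly one batch. A point that leaves a batch remains in that batch's tree and is ignored when listed. Thus $B$ always denotes the membership at birth.

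**Algorithm 1** Tracking the cut probabilities

1. Set $\hat p(x)=1/2$ for all $x$. Create the batch $(\mathcal X,1)$, born in round $0$.
2. For $t=1,\dots,T$:
   1. Receive $(x_t,y_t)$. Extend $L_t$, every $k_t(x)$, and every tree. Set $S=\emptyset$.
   2. For each batch $(B,a)$, born in round $b$, and each dyadic interval $(s,t]$ with $s\ge b$, draw $\lceil\lambda/\eta\rceil$ copies of $u_{s,t}$. Add to $S$ every current member of $B$ that Lemma 7 lists for some copy.
   3. Recompute $\hat p(x)$ and $\hat\rho(x)$ for $x\in S$ by Lemma 9.
   4. If $x\in S$ has current batch scale $a$ and $\hat\rho(x)\notin[a/4,8a]$, move $x$ to the batch born in round $t$ whose scale is the power of two $a'$ with $a'\le\hat\rho(x)<2a'$.

It remains to control how often points change batches.

**Lemma 10** *The expected number of batches that a point joins is $O(1)$. For every $\sigma>0$, the expected number of those with scale at most $\sigma$ is $O(\sigma)$.*

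The factor $\sigma$ in this lemma cancels the factor $1/\sigma$ in Lemma 8.

## 6. Conclusion

The dimensionality reduction of Di Palma et al. (2020) shows that $T$ columns of the kernel matrix suffice for $T$ rounds of labeling. We have shown that, on a large data set, all cut probabilities in all rounds can be obtained in about the time needed to read those columns, and that no algorithm can do better.

The result has three limitations. The running time is averaged over the prior, as is the label cost of GBS. The accuracy is additive, so tiny cut probabilities are not resolved. Finally, the term polynomial in $T$ has high degree, so the improvement is asymptotic and requires $N$ to exceed a fixed polynomial in $T$. Reducing that term is the main step toward a practical method.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Fix the coins and a possible sequence of $t$ labels. This fixes $x_1,\dots,x_t$ and the next query. For these fixed points, $L_t^{-1}(g(x_i))_{i\le t}$ is standard Gaussian. Given this vector, $g(x)$ is Gaussian with mean its inner product with $\ell_t(x)$ and variance $r_t(x)^2$. The label sequence occurs exactly when the vector satisfies the inequalities defining $V_t$.

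Taking $x=x_{t+1}$ shows that $W_{t+1}$ is standard Gaussian given the coins and $W_1,\dots,W_t$. Induction and conditioning on $V_t$ give all the claims. ∎

### A.2 Proof of Lemma 4

Change coordinates so that $H=I$. Write $\|\cdot\|$ for the $L^2$ norm of a random vector.

For $\nu\in\{\mu_s,\mu_t\}$, let $m^\nu_\tau(\theta)$ be the mean of the law proportional to $e^{\theta\cdot w-\tau|w|^2/2}\nu(dw)$. Its Jacobian in $\theta$ is the covariance of that law. By (F1), it is therefore $1/\tau$-Lipschitz. It is also Lipschitz uniformly down to $\tau=0$, since $\nu$ is strongly log-concave. With one Brownian motion $\beta$ for both measures, solve

$$d\theta^\nu_\tau=m^\nu_\tau(\theta^\nu_\tau)\,d\tau+d\beta_\tau,\qquad\theta_0^\nu=0 .$$

We use the standard description of this process (El Alaoui and Montanari, 2022). It has the law of $\tau X^\nu+\beta'_\tau$, where $X^\nu=\lim\theta^\nu_\tau/\tau$ has law $\nu$ and $\beta'$ is an independent Brownian motion. Moreover, $M_\tau=m^\nu_\tau(\theta_\tau^\nu)$ satisfies $dM_\tau=\operatorname{Cov}(X^\nu\mid\theta^\nu_\tau)\,d\beta_\tau$. Itô's isometry and Jensen's inequality give

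$$\|M_\tau-M_{\tau'}\|^2\le R|\tau-\tau'|,\qquad\|X^\nu-\theta_\tau^\nu/\tau\|^2=T/\tau. \tag{2}$$

Set $\Delta=X^{\mu_t}-X^{\mu_s}$ and $\tau_1=16T/\gamma^2$. Choose a power of two $K$, polynomial in $T,R,1/\gamma$, such that $h=\tau_1/K$ satisfies

$$2\sqrt{hR}\,(1+\ln K)\le\gamma/4 .$$

*Size of $\Delta$.* Let $d_\tau=|\theta^{\mu_t}_\tau-\theta^{\mu_s}_\tau|$ and $e_\tau=(m_\tau^{\mu_t}-m_\tau^{\mu_s})(\theta_\tau^{\mu_t})$. The Brownian terms cancel, so $d'_\tau\le d_\tau/\tau+|e_\tau|$ almost everywhere. Equivalently, $(d_\tau/\tau)'\le|e_\tau|/\tau$. By (2),

$$\|d_h/h\|\le|\bar w_t-\bar w_s|+2\sqrt{hR}.$$

Integrating up to $\tau_1$ and using (2) again,

$$\|\Delta\|\le|\bar w_t-\bar w_s|+\int_h^{\tau_1}\|e_\tau\|\frac{d\tau}\tau+\gamma .$$

The density of each path law on $[0,\tau]$ with respect to Wiener measure depends only on the endpoint. Girsanov's theorem thus gives

$$\int_0^\tau\|e_v\|^2dv=2\,\mathrm{KL}(\mu_t^{\tau I}\|\mu_s^{\tau I}).$$

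By Cauchy–Schwarz, the integral of $\|e_v\|/v$ over $[\tau/2,\tau]$ is at most $\sqrt{2\,\mathrm{KL}/\tau}$. Take $\mathcal T=\{2h,4h,\dots,Kh\}$.

*Computation.* For both measures, start at $\hat\theta_0=0$ and iterate

$$\hat\theta_{j+1}=\hat\theta_j+h\hat m_j+\beta_{(j+1)h}-\beta_{jh}.$$

Here $\hat m_j$ is a sample mean estimating $m^\nu_{jh}(\hat\theta_j)$ with $L^2$ error at most $\sqrt{hR}$. Polynomially many samples suffice, because the covariance has trace at most $T/h$ for $j\ge1$ and at most $\sqrt R$ for $j=0$.

By (2) and the Lipschitz bound, the errors $E_j=\|\hat\theta_j-\theta_{jh}\|$ satisfy $E_1\le2h\sqrt{hR}$ and

$$E_{j+1}\le(1+1/j)E_j+2h\sqrt{hR}.$$

Dividing by $(j+1)h$ and summing gives $E_K/\tau_1\le\gamma/4$. Hence $\|\hat\theta^\nu_K/\tau_1-X^\nu\|\le\gamma/2$. Return $u=(\hat\theta_K^{\mu_t}-\hat\theta_K^{\mu_s})/\tau_1$. ∎

### A.3 Proof of Theorem 6

*Step 1: a metric adapted to the batch.* Write $\Sigma_t=\operatorname{Cov}\mu_t$. The matrix $\Sigma_b$ is block diagonal and equals the identity on the last $T-b$ coordinates. From poly samples, compute a matrix $D$ of the same form with $\frac12\Sigma_b^{-1}\preceq D\preceq2\Sigma_b^{-1}$.

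Call $(0,b]$ and the dyadic intervals in $(b,T]$ *blocks*. There are at most $2T$ blocks. For a block $I$, let $\ell^I(x)$ be $\ell_T(x)$ with all coordinates outside $I$ set to zero. It is known once $I$ has ended. For $x\in B$ and $t\ge b$ we have $\sum_{i>b}\ell_t(x)_i^2\le r_b(x)^2$, and therefore

$$\ell_t(x)^\top\Sigma_b\,\ell_t(x)\le\rho_b(x)^2\le9a^2. \tag{3}$$

The same bound holds for $\ell^I(x)$. Define

$$F_I=\frac1{a^2|B|}\sum_{x\in B}\ell^I(x)\ell^I(x)^\top .$$

When $I$ ends, form the corresponding average $\hat F_I$ over poly random points of $B$. By (3), the vectors $D^{-1/2}\ell^I(x)/a$ have bounded length. Entrywise Hoeffding bounds thus give

$$-D/(2T^2)\preceq\hat F_I-F_I\preceq D/(2T^2).$$

For $t\ge b$, set

$$H_t=D/T+\sum_{I\subseteq(0,t]}\hat F_I .$$

These matrices are adapted and increasing. Each dominates both $D/T$ and $\sum_{I\subseteq(0,t]}F_I$. Since $(0,t]$ is a disjoint union of at most $J$ blocks, Cauchy–Schwarz gives

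$$\sum_{x\in B}(\ell_t(x)\cdot v)^2\le Ja^2|B|\,|v|_{H_t}^2\quad\text{for all }v. \tag{4}$$

By (3), the traces of the $F_I$ over dyadic blocks of any one length sum to at most $9$. Consequently,

$$\operatorname{tr}(H_b\Sigma_b)\le C,\qquad\operatorname{tr}(H_T-H_b)\le C\lambda. \tag{5}$$

*Step 2: the test vectors and property 1.* For an interval $(s,t]$, apply Lemma 4 with $H=H_s$ and $\gamma^2=\eta^3/(18T^2)$.

We may take $R=\mathrm{poly}$. Indeed, $H_s\preceq CTD$, and both $\mu_s$ and $\mu_t$ are at most $e^\Lambda\mu_b$. By (F2), under either law,

$$\mathbb P\big(|W-\bar w_b|_D\ge v\sqrt{2T}\big)\le e^{\Lambda+1-v}.$$

It follows that a draw takes time poly and that $|\mathcal T|=O(\lambda)$.

Let $u=u_{s,t}$ and $\Delta$ be as in the lemma. From (3) and $H_s\succeq D/T$,

$$\mathbb E\big(\ell_t(x)\cdot(u-\Delta)\big)^2\le18a^2T\gamma^2=\eta^3a^2/T, \tag{6}$$

where the expectation is over the draw.

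Under $\mu_s$, the coordinates in $(s,t]$ are independent standard Gaussians. Also $r_s^2=r_t^2+|\ell_t-\ell_s|^2$. Holding the realized $\ell_t(x)$ and $r_t(x)$ fixed, the expression $\ell_t(x)\cdot W+r_t(x)\zeta$ therefore has the $\mathbb P_s$-law of $g(x)$ when $W\sim\mu_s$. It has the $\mathbb P_t$-law when $W\sim\mu_t$.

Using the same $\zeta$ couples these laws with difference $\ell_t(x)\cdot\Delta$. By (6) and Markov's inequality, this differs from $\ell_t(x)\cdot u$ by at least $\eta a$ with probability at most $\eta$. Property 1 follows.

*Step 3: the information budget.* Let $\mathcal I(\mu,H)$ be the mutual information between $W\sim\mu$ and $H^{1/2}W+Z$. It is the entropy of $\mu^H$ minus a constant. If $H$ is $\mathcal F_s$-measurable, the identity $\mathbb E_s\mu_t=\mu_s$ gives

$$\mathbb E_s\,\mathrm{KL}(\mu_t^H\|\mu_s^H)=\mathcal I(\mu_s,H)-\mathbb E_s\,\mathcal I(\mu_t,H). \tag{7}$$

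An observation with precision $H+H'$ is equivalent to two conditionally independent observations with precisions $H$ and $H'$. Subadditivity and the Gaussian maximum entropy bound give

$$\mathcal I(\mu,H+H')\le\mathcal I(\mu,H)+\tfrac12\operatorname{tr}(H'\operatorname{Cov}\mu). \tag{8}$$

Fix one dyadic length. Its intervals inside $(b,T]$ are consecutive. If the first does not begin at $b$, prepend an interval that does, which adds only a nonnegative term below.

Sum (7) over these intervals with $H=\tau H_s$, and use (8) to pass from $H_s$ to $H_t$ at each right endpoint. Since $\Sigma_t\preceq I$, (5) yields

$$\mathbb E_b\sum_{(s,t]}\frac2\tau\mathrm{KL}(\mu_t^{\tau H_s}\|\mu_s^{\tau H_s})\le\operatorname{tr}(H_b\Sigma_b)+\mathbb E_b\operatorname{tr}(H_T-H_b)\le C\lambda .$$

Similarly,

$$\mathbb E_s|\bar w_t-\bar w_s|_{H_s}^2=\operatorname{tr}(H_s\Sigma_s)-\mathbb E_s\operatorname{tr}(H_s\Sigma_t),$$

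and these terms telescope to the same bound. Squaring the inequality of Lemma 4 and applying Cauchy–Schwarz gives

$$\mathbb E_b\sum_{(s,t]}|\Delta|_{H_s}^2\le C\lambda^3. \tag{9}$$

*Step 4: property 2.* With $I=(s,t]$, write

$$\ell_t(x)\cdot u=\ell_s(x)\cdot\Delta+\ell^I(x)\cdot\Delta+\ell_t(x)\cdot(u-\Delta).$$

We sum the expected squares over $x\in B$ and over intervals of one length. The first term contributes at most $C\lambda^4a^2|B|$ by (4) and (9). The third contributes at most $a^2|B|$ by (6).

For the second term, the two marginals of the coupling bound its mean square by

$$2\,\mathbb E_t(\ell^I(x)\cdot W)^2+2|\ell^I(x)|^2.$$

The $i$th coordinate of $\ell^I(x)$ is determined by the coins and $W_1,\dots,W_{i-1}$, while $W_i$ is an independent standard Gaussian. Hence

$$\mathbb E_b(\ell^I(x)\cdot W)^2=\mathbb E_b|\ell^I(x)|^2.$$

By (3), the second term contributes at most $36a^2|B|$. Summing over the $O(\lambda)$ lengths proves property 2. ∎

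### A.4 Proof of Lemma 7

Place the points of $B$ at the leaves of a balanced binary tree. Draw independent vectors $z_x\sim N(0,I_m/m)$, with $m=C\lambda$. Each node $v$ stores

$$Y_v=\sum_{x\text{ below }v}z_xk_t(x)^\top.$$

One column of all these matrices is computed from the leaves upward in $O(m|B|)$ operations.

Given $u$, compute $\alpha=L_t^{-\top}(u_1,\dots,u_t)$, so that $k_t(x)\cdot\alpha=\ell_t(x)\cdot u$. By the chi-square tail bound, $|Y_v\alpha|^2$ is within a factor of two of $\sum_{x\text{ below }v}(\ell_t(x)\cdot u)^2$.

Starting at the root, descend through the nodes with $|Y_v\alpha|^2\ge\eta^2a^2/2$, and test the leaves reached exactly. No qualifying leaf is missed. At each depth, at most $4(\eta a)^{-2}\sum_x(\ell_t(x)\cdot u)^2$ nodes are expanded, at cost $O(mT)$ each.

In the idealized run the answers are exact and so do not depend on the $z_x$. All queries are therefore independent of the $z_x$, which justifies the tail bound despite adaptivity. ∎

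### A.5 Proof of Lemma 8

Split $S$ into groups of $T$ points. An incomplete group is charged to the poly term.

*Case $\sigma\ge T^{-1/8}$.* Let $\Gamma$ have $m=C\lambda(\varepsilon\sigma)^{-4}$ rows of independent $N(0,1/m)$ entries. Since $|\ell_t(x)|\le1$, the number $1-|\Gamma L_t^{-1}k_t(x)|^2$ has the required accuracy. Compute $\Gamma L_t^{-1}$ once and apply it $\lceil\sigma^{-4}\rceil$ rows at a time. By (F5), each group costs $\tilde O(T^2\varepsilon^{-4}/\sigma)$.

*Case $\sigma<T^{-1/8}$.* For a group of $n\le T$ points, consider the positive semidefinite matrix

$$Q_{xx'}=G(x,x')-k_t(x)^\top(L_tL_t^\top)^{-1}k_t(x').$$

Its diagonal consists of the desired residuals. We never form $Q$. By (F5), it can be applied to $\lceil\sqrt T\rceil$ vectors in $O(T^{17/8})$ operations.

Write $Q=\Phi^\top\Phi$, with columns $\phi_x\in\mathbb R^n$ satisfying $|\phi_x|^2\le4\sigma^2$. Sample $m=C\lambda\sqrt T$ indices uniformly, forming a multiset $U$, and put $\xi=\sigma^2/\sqrt T$. Applying (F4) to the normalized matrices $\phi_x\phi_x^\top+\xi I$ gives

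$$\frac1m\sum_{x\in U}\phi_x\phi_x^\top+\xi I\succeq\frac12\Big(\frac1n\Phi\Phi^\top+\xi I\Big).$$

Let $P$ project onto the orthogonal complement of the sampled columns. The display implies $P\Phi\Phi^\top P\preceq n\xi I$. Thus

$$E=\Phi^\top P\Phi=Q-Q_{\cdot U}Q_{UU}^{+}Q_{U\cdot}$$

has operator norm at most $\sigma^2\sqrt T$. Each row of $E$ has squared length at most $\|E\|E_{xx}\le4\sigma^4\sqrt T$.

Compute the diagonal of $Q-E$ exactly from the sampled columns. For a random sign vector $z$, the variable $z_x(Ez)_x-E_{xx}$ is centered and subgaussian with variance proxy at most $4\sigma^4\sqrt T$. Averaging over $C\lambda\sqrt T\varepsilon^{-4}$ vectors estimates every $E_{xx}$ to the required accuracy.

The products with $Q$ cost $\tilde O(T^{17/8}\varepsilon^{-4})$ per group. All other operations cost $\tilde O(T^2\varepsilon^{-4})$.

With schoolbook multiplication, the factor $\min(1/\sigma,T^{1/8})$ in the statement becomes $\min(\sigma^{-4},\sqrt T)$. ∎

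### A.6 Proof of Lemma 9

Omit $x$ and $t$ from the notation, so that $\rho^2=v+r^2$ with $v=\mathbb E(\ell\cdot W)^2$. By (F2), $\mathbb E(\ell\cdot W)^4\le Cv^2$. A median of means of $O(\lambda)$ samples, shared by all points, gives $\hat v$ within one percent of $v$.

For $\sigma=1,\frac12,\dots$, apply Lemma 8 to the points not yet finished, truncating $\hat r^2$ at zero. Set $\hat\rho^2=\hat v+\hat r^2$, and declare a point finished if $\hat\rho\ge\sigma/2$. We have

$$|\hat\rho^2-\rho^2|\le0.01\rho^2+(c\varepsilon\sigma)^2.$$

Initially $r\le1$. A point that continues has $r\le\rho\le\sigma$. This supplies the hypothesis of Lemma 8 at the next level and proves the stated range of levels. A point that finishes has $\rho\ge\sigma/3$, so $\hat\rho$ is accurate as claimed.

Let $\hat p$ be the positive fraction among $C\lambda/\varepsilon^2$ fresh samples of $\ell\cdot W+\hat r\zeta$. In law, one of the variables $\ell\cdot W+\hat r\zeta$ and $\ell\cdot W+r\zeta$ is the other plus an independent Gaussian of variance at most $(3c\varepsilon\rho)^2$. Both are log-concave with second moment at least $\rho^2/2$. By (F2), their probabilities of being positive differ by at most $Cc\varepsilon\le\varepsilon/4$. Hoeffding's inequality bounds the sampling error by $\varepsilon/4$. ∎

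### A.7 Proof of Lemma 10

Fix $x$. The process $M_t=\rho_t(x)^2$ is a positive martingale. When $x$ joins a batch of scale $a$, we have $0.9a\le\rho_t(x)\le2.3a$. When it leaves, $\rho_t(x)<0.28a$ or $\rho_t(x)>7a$. Thus $M_t$ changes by a factor outside $[1/4,4]$ between consecutive joining times.

The function $q-1-\ln q$ is nonnegative, and it exceeds $1/2$ outside $[1/4,4]$. Let $\tau$ be a stopping time at which $x$ joins a batch. Apply this function to the successive ratios of $M$ at the joining times from $\tau$ onward, ending at $T$. By optional stopping, each ratio has conditional mean one. Hence

$$\tfrac12\,\mathbb E_\tau[\text{later joins}]\le\ln M_\tau-\mathbb E_\tau\ln M_T\le\ln M_\tau-\mathbb E_\tau\ln g(x)^2\le C .$$

The second inequality is Jensen's, and the third follows by integrating the small-ball bound in (F2). Taking $\tau=0$ proves the first claim.

Now let $\tau$ be the first time that $x$ joins a batch of scale at most $\sigma$. Then $\rho_\tau(x)\le3\sigma$, so $\mathbb P_\tau(|g(x)|\le6\sigma)\ge3/4$. Since $g(x)$ is standard Gaussian under the prior, such a time exists with probability $O(\sigma)$. The displayed bound proves the second claim. ∎

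### A.8 Proof of Theorem 2

*Accuracy in the idealized run.* Fix $x$ and $t$. Let $t'\le t$ be the last round in which $x$ was evaluated, or $0$ if there is none. Let $a$ be its batch scale at the end of round $t'$. Then $\rho_{t'}(x)\ge a/4.4$.

Every dyadic interval inside $(t',t]$ was tested without listing $x$. An event of probability more than $\eta$ is missed by $\lceil\lambda/\eta\rceil$ draws with probability at most $e^{-\lambda}$, and we count such a miss as a failed estimate. So property 1 of Theorem 6 applies to each of these intervals. Chaining at most $J$ of them and using (F2),

$$|p_t(x)-p_{t'}(x)|\le\mathbb P_{t'}(|g(x)|\le2J\eta a)+2J\eta\le CJ\eta\le\varepsilon/2 .$$

Lemma 9 accounts for the other $\varepsilon/2$.

*Time in the idealized run.* While $\pi(V_t)\ge e^{-\Lambda}$, the conditional density of $g(x)$ is at most $e^\Lambda$ times the standard Gaussian density. All scales therefore lie in $[e^{-C\Lambda},e^{C\Lambda}]$. There are $O(T\Lambda)$ batches and $O(\Lambda)$ levels in Lemma 9, so the work not charged to individual points is poly.

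Condition on the birth of a batch $(B,a)$. By property 2 of Theorem 6, the expected number of its points ever listed, counted with repetition, is $\tilde O(|B|\varepsilon^{-3})$. By Lemma 7, its tree costs $\tilde O(|B|T\varepsilon^{-3})+\mathrm{poly}$ in expectation.

Charge each evaluation to the batch that the point belongs to afterward. A batch receives $|B|$ charges at birth and $\tilde O(|B|\varepsilon^{-3})$ more in expectation. Each charged point has $\rho_t(x)\ge a/4.4$, so its evaluation visits only $\sigma=1$ and levels $\sigma\ge a/10$. By Lemmas 9 and 10, the total expected cost is at most poly plus

$$\tilde O(T\varepsilon^{-7})\sum_{\sigma=1,\frac12,\dots}N\sigma\min(1/\sigma,T^{1/8})=\tilde O(NT\varepsilon^{-7}).$$

With schoolbook multiplication, the sum is $\sum_\sigma N\sigma\min(\sigma^{-4},\sqrt T)=O(NT^{3/8})$.

*The real run.* While $\pi(V_t)\ge e^{-\Lambda}$, the same density bound gives $\Sigma_b\succeq ce^{-2\Lambda}I$. The matrices passed to (F3) thus have entries at most $e^{\mathrm{poly}}$. By Markov's inequality, so do the vectors $\hat\theta_j$, except with probability $e^{-\lambda}$ each.

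Run each sampler for its prescribed number of steps, and abort if any stated range is violated. The real algorithm then takes at most $N\cdot\mathrm{poly}$ time on every run and makes at most $N\cdot\mathrm{poly}$ estimates. By (1) and a union bound, it can be coupled to agree with the idealized run, with no failed estimate, except with probability

$$N\cdot\mathrm{poly}\cdot e^{-\lambda}\le\delta/N.$$

The exceptional event adds only poly to the expected time. ∎

### A.9 Proof of Theorem 3

Query fixed points $x_1,\dots,x_T$ whose values $g(x_i)$ are independent standard Gaussians. Assign each other point $x$ an independent uniform index $j(x)\in\{1,\dots,T\}$, and let

$$g(x)=\big(g(x_{j(x)})+\zeta_x\big)/\sqrt2$$

with independent standard Gaussians $\zeta_x$. Put $j(x_i)=i$. The covariance $G$ is positive definite. It arises from the positive-definite kernel $k=AG-1$, with one large $A$ serving all assignments.

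We have $p_T(x)=3/4$ or $1/4$ according to the label of $x_{j(x)}$. An evaluation of $k(x,x')$ reveals only whether $j(x)=j(x')$.

Fix an unqueried point $x$. Condition on the coins, the labels and all other indices, which leaves $j(x)$ uniform. Consider the hypothetical run in which every comparison between $x$ and another point is negative. Call it *short* if it makes at most $T/10$ such comparisons.

With probability at least $0.9$, each label occurs at least $0.4T$ times. If this holds and the run is short, then at least $0.3T$ values of $j(x)$ are consistent with the run and make its answer wrong. The error probability is at most $0.1$, so these two events occur together with probability at most $1/3$. Hence the hypothetical run is not short with probability at least $1/2$.

In that case, the real run agrees with it through its first $\lfloor T/10\rfloor$ comparisons involving $x$ with probability at least $0.9$. Each of the $N-T$ unqueried points therefore takes part in $\Omega(T)$ evaluations in expectation. An evaluation involves at most two points, so the expected total is $\Omega(NT)$. Some fixed assignment attains at least this average. ∎

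## References

H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2024.

R. Baston and Y. Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684, 2022.

J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In *STOC*, 2020.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS 17*, 2005.

L. Di Palma, Y. Diao, and A. Liu. Efficient version space algorithms for "human-in-the-loop" model development. 2020.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

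R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Query by committee made real. In *NIPS 18*, 2006.

D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. *Journal of Machine Learning Research*, 14, 2013.

A. Gu, B. Shi, K. Tian, and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.

P. Jain, S. Vijayanarasimhan, and K. Grauman. Hashing hyperplane queries to near points with applications to large-scale active learning. In *NIPS 23*, 2010.

M. Jiang and Y. Chen. Regularized Dikin walks for sampling truncated logconcave measures, mixed isoperimetry and beyond worst-case analysis. arXiv:2412.11303, 2024.

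R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, 1999.

F. Le Gall. Faster algorithms for rectangular matrix multiplication. In *FOCS*, 2012.

Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

R. Meyer, C. Musco, C. Musco, and D. Woodruff. Hutch++: optimal stochastic trace estimation. In *SOSA*, 2021.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
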